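\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\hbeta{\widehat{\beta}}
\def\tbeta{\widetilde{\beta}}
\def\hw{\widehat{w}}
\def\lam{\lambda}
\def\veps{\varepsilon}
\def\dpsi{\dot\psi}
\def\drho{\dot\rho}
\def\scrC{\mathscr{C}}
\def\real{\mathbb{R}}

\begin{document}

\centerline{\bf\large A One-Point Proof Of The Oracle Inequalities}
\centerline{\bf\large For Absolute Penalized Convex Minimization}
\bigskip

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\it Abstract:}
Huang and Zhang bounded the estimation and prediction errors of the weighted Lasso with a
convex loss in terms of a general invertibility factor. We give a simpler proof of their
theorem, with the same constants and for the same class of error measures. All its
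conclusions follow from the sign of one derivative of the penalized loss, taken at one point
between the target and the estimator. Neither the Karush-Kuhn-Tucker conditions nor a scaling
inequality for the Bregman divergence is needed. The same derivative gives their adaptive and
multistage theorems with a smaller contraction factor. It also identifies a boundary case in
which a non-unique minimizer has to be chosen properly.

\medskip\noindent
{\it Running title:} A one-point proof of oracle inequalities

\noindent
{\it Key words:} Weighted Lasso, convex loss, Bregman divergence, invertibility factor,
multistage estimation.

\section{Introduction}

Error bounds for the Lasso rest on the curvature of the loss in nearly sparse directions.
For least squares the curvature is the same everywhere. For logistic, log-linear and other
convex losses it is usually controlled only near the target $\beta^*$, and one has to show
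that the estimator $\hbeta$ lies in the region where this control is available.

Huang and Zhang \cite{HZ} solved this problem for weighted $\ell_1$ penalties and general
differentiable convex losses. Their main theorem, Theorem 1 in the arXiv version whose
numbering we follow, underlies their later results on generalized linear models (GLM) and
multistage estimation. Write $h=\hbeta-\beta^*$, and let $\Delta(b)$ be the symmetrized Bregman
divergence between $\beta^*+b$ and $\beta^*$. Their proof has four steps. The
Karush-Kuhn-Tucker (KKT) conditions give a basic inequality at $h$. The scaling inequality
$\Delta(th)\le t\Delta(h)$ carries it to the points $th$, $0<t<1$. The curvature condition at
those points localizes $h$. Finally, the basic inequality and the curvature condition are used
again at $h$.

The later proofs known to us under a purely local condition on $\Delta$ keep this pattern.
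Huang et al.\ \cite{HSYYZ} used it for the Cox model. Fan et al.\ \cite{FLSZ} and Sun et al.\
\cite{STLZ} combined the optimality conditions at $\hbeta$ with the scaling inequality at an
intermediate point in their localized analysis of multistage methods. Van de Geer \cite{vdG16}
and Tan \cite{Tan} obtained basic inequalities directly from convexity, still at $\hbeta$
itself. Van de Geer \cite{vdG08} and Negahban et al.\ \cite{NRWY} localized by comparing values
of the criterion. Such a comparison involves the one-sided divergence, which is $\Delta/2$ for
least squares, and does not give the constants of \cite{HZ}.

In this article, we move to the intermediate point first and differentiate the penalized
loss there. The basic inequality is then obtained where the curvature condition already
holds, so it never has to be transported. Both ingredients are familiar. The intermediate
point is the device of \cite{vdG08}, and locating an unpenalized estimator by the sign of a
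radial derivative is classical \cite{OR,Portnoy}. Their combination yields the following.
\begin{itemize}
\item Theorem 1 of \cite{HZ} is proved from the definitions, by a single application of the
curvature condition at a single point.
\item The adaptive and multistage bounds, Theorems 3 and 4 of \cite{HZ}, follow with a
smaller contraction factor.
\end{itemize}

Section 2 sets up the problem and bounds the slope of the criterion along a ray. Section 3
states the oracle inequalities, and Section 4 treats the adaptive and multistage Lasso.
Section 5 compares the proofs. The appendix contains the proofs, which use no result from the
literature.

\section{The penalized loss along a ray}

\subsection{Definition and notation}

Let $\psi$ be a differentiable convex function on $\real^p$ with gradient $\dpsi$. Given
$z\in\real^p$, $\lam>0$ and weights $\hw_j\ge0$, the weighted Lasso $\hbeta$ is a minimizer of
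\begin{equation}\label{L}
L(\beta)=\psi(\beta)-\langle\beta,z\rangle+\lam\sum_{j=1}^p\hw_j|\beta_j|.
\end{equation}
Fix a target $\beta^*$ with support $S_0=\{j:\beta_j^*\ne0\}$, and put
\[
h=\hbeta-\beta^*,\qquad \veps=z-\dpsi(\beta^*),\qquad
\Delta(b)=\langle b,\dpsi(\beta^*+b)-\dpsi(\beta^*)\rangle\ge0 .
\]
Our $\Delta(b)$ is the $\Delta(\beta^*+b,\beta^*)$ of \cite{HZ}. We write $|v|_q$ for the
$\ell_q$ norm and $v_S$ for the subvector indexed by $S$.

\subsection{The radial slope}

Let $D(b)$ be the left derivative of $s\mapsto L(\beta^*+sb)$ at $s=1$. The following bound
holds at every point and involves no optimality condition.

\begin{lemma}\label{lem}
Let $u_j=|\veps_j|+\lam\hw_j$ for $j\in S_0$ and $u_j=|\veps_j|-\lam\hw_j$ for $j\notin S_0$.
Then, for all $b\in\real^p$,
\[
D(b)\ge\Delta(b)-\sum_{j=1}^p u_j|b_j|.
\]
\end{lemma}

\section{Oracle inequalities}

We recall the setting of \cite{HZ}. Let $S\supseteq S_0$ and $W={\rm diag}(w)$, where
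$w_j\ge0$ on $S$ and $w_j>0$ on $S^c$. Define
\begin{gather*}
a=\lam|w_S|_\infty+|\veps_S|_\infty,\qquad c=\lam-|W_{S^c}^{-1}\veps_{S^c}|_\infty,\\
\Omega_0=\{\hw_j\le w_j\ \forall j\in S,\ \ \hw_j\ge w_j\ \forall j\in S^c\},\\
\scrC(\xi,S)=\{b: |W_{S^c}b_{S^c}|_1\le\xi|b_S|_1,\ b_S\ne0\}.
\end{gather*}
In the notation of \cite{HZ}, $a=|w_S|_\infty\lam+z_0^*$ and $c=\lam-z_1^*$.

A function $\phi$ is quasi star-shaped if $\phi(b)\to0$ as $b\to0$ and each map
$t\mapsto\phi(tb)$ is continuous and nondecreasing on $[0,\infty)$. An example is
$\phi_{1,S}(b)=|b_S|_1/|S|$. Fix a quasi star-shaped $\phi_0$ and a radius $0<\eta^*\le1$. The
general invertibility factor of a quasi star-shaped $\phi$ is
\begin{equation}\label{GIF}
F(\phi)=F(\xi,S;\phi_0,\phi)
=\inf\Big\{\frac{\Delta(b)e^{\phi_0(b)}}{|b_S|_1\phi(b)}:\
b\in\scrC(\xi,S),\ \phi_0(b)\le\eta^*\Big\}.
\end{equation}
An empty infimum and a ratio with denominator zero are read as $+\infty$.

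\begin{theorem}\label{main}
Let $0\le\eta\le\eta^*$. In the event
\begin{equation}\label{event}
\Omega_1=\Omega_0\cap\big\{c>0,\ \ a/c\le\xi,\ \ a/F(\phi_0)\le\eta e^{-\eta}\big\},
\end{equation}
the weighted Lasso satisfies, for all quasi star-shaped $\phi$,
\begin{gather}
\phi_0(h)\le\eta,\qquad \phi(h)\le\frac{e^\eta a}{F(\phi)},\label{est}\\
\Delta(h)+c|W_{S^c}h_{S^c}|_1\le\frac{e^\eta a^2|S|}{F(\phi_{1,S})}.\label{pred}
\end{gather}
If $L$ has several minimizers, these inequalities hold for all of them, unless both
$\eta=\eta^*$ and $a/F(\phi_0)=\eta e^{-\eta}$. In that boundary case they hold for at least one.
\end{theorem}

This is Theorem 1 of \cite{HZ}, where the choice among several minimizers is not discussed.
The next example shows that the qualification in the boundary case cannot be removed.

\begin{example}
\textbf{(The boundary case)} Let $p=1$, $S=\{1\}$, $\beta^*=2$, $z=0$, $\lam=1/e$,
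$\hw_1=w_1=\xi=\eta=\eta^*=1$ and $\phi_0(b)=|b|$. Let $\dpsi(2+x)$ equal $xe^{-|x|}$ for
$|x|\le1$ and ${\rm sgn}(x)/e$ otherwise, so that $\psi$ is convex and twice continuously
differentiable. Then $a=c=1/e$ and $F(\phi_0)=1$, and (\ref{event}) holds. The minimizers of
$L$ form the interval $[0,1]$, and only $\hbeta=1$ satisfies $\phi_0(h)\le\eta$. The
inequality $\Delta(h)\le a|h_S|_1$, taken to be strict in the proof in \cite{HZ}, is an
equality here.
\end{example}

\begin{remark}
The condition $c>0$ is implicit in \cite{HZ}. So is $\eta^*>0$: the radius is immaterial when
$\phi_0\equiv0$, while for a norm $\phi_0$ and $\eta^*=0$ the infimum in (\ref{GIF}) is empty
and the statement would read $\hbeta=\beta^*$. The choice $\phi_0\equiv0$, $\eta=0$ used for
linear regression is covered by Theorem \ref{main}.
\end{remark}

\section{Adaptive and multistage methods}

Let $\drho_\lam:[0,\infty)\to[0,\lam]$ be the derivative of a penalty, with
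$\drho_\lam(0)=\lam$ and Lipschitz constant $\kappa$. The adaptive Lasso based on an initial
estimator $\tbeta$ minimizes (\ref{L}) with $\lam\hw_j=\drho_\lam(|\tbeta_j|)$. The multistage
method starts from the unweighted Lasso $\hbeta^{(0)}$, and $\hbeta^{(k+1)}$ is the adaptive
Lasso based on $\hbeta^{(k)}$. In the boundary case, minimizers are chosen as in
Theorem \ref{main}.

Fix positive constants $\lam_0$, $F_*$, $\ell^*$ and $\eta\le\eta^*$, and let
\[
0<\gamma_0<1/\kappa,\qquad A>1,\qquad \xi\ge\frac{A+1}{A-1},\qquad
\lam=\frac{A\lam_0}{1-\kappa\gamma_0}.
\]
The curvature condition is
\begin{equation}\label{curv}
e^{\phi_0(b)}\Delta(b)\ge
\max\Big\{F_*|b_S|_2|b|_2,\ \frac{\lam+\lam_0}{\eta e^{-\eta}}|b_S|_1\phi_0(b)\Big\}
\end{equation}
for all $S\supseteq S_0$ with $|S\setminus S_0|\le\ell^*$ and all $b\in\scrC(\xi,S)$ with
$\phi_0(b)\le\eta^*$. The hypotheses of Theorem 3 of \cite{HZ} place a quadratic form
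$b'\Sigma b$ between the two sides of (\ref{curv}), and therefore imply it. As in the proof
given there, the cone is formed with the weights $w=\hw$ of the current stage. We use only
sets $S$ with $\hw_j\ge1-\kappa\gamma_0$ on $S^c$, so it also suffices to have (\ref{curv}) for
the fixed weights $w_j=1-\kappa\gamma_0$.

\begin{theorem}\label{multi}
Suppose (\ref{curv}) holds and $|\veps|_\infty\le\lam_0$. Let
$B=|\drho_\lam(|\beta^*_{S_0}|)|_2+|\veps_{S_0}|_2$.\\
(i) If $|\tbeta_{S_0^c}|_2\le\gamma_0\lam\sqrt{\ell^*}$, then the adaptive Lasso satisfies
\[
|\hbeta-\beta^*|_2\le\frac{e^\eta}{F_*}\big\{B+\kappa|\tbeta-\beta^*|_2\big\}.
\]
(ii) Let $\kappa e^\eta/F_*\le r<1$ and
\[
R_0\ge\frac{e^\eta(\lam+\lam_0)}{F(\xi,S_0;\phi_0,|\cdot|_2)},\qquad
R_\infty=\frac{e^\eta B}{F_*(1-r)},
\]
where the factor (\ref{GIF}) is formed with unit weights. If
$\max(R_0,R_\infty)\le\gamma_0\lam\sqrt{\ell^*}$, then
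\[
|\hbeta^{(k)}-\beta^*|_2\le R_k=r^kR_0+(1-r^k)R_\infty,\qquad k=0,1,\ldots.
\]
\end{theorem}

\begin{remark}
Theorem 3 of \cite{HZ} is part (i) with $\kappa$ replaced in the conclusion by the larger
number $\kappa'=\kappa+(1-\kappa\gamma_0)/(\gamma_0A)$. Their Theorem 4 is part (ii) with
$r=\kappa'e^\eta/F_*$ and with $R_0$ computed from the lower bound $b'\Sigma b$ for the
numerator in (\ref{GIF}).
\end{remark}

\begin{remark}
The probability statements in those theorems are union bounds. Suppose that
${\rm P}\{|\veps_j|\ge x\}\le2e^{-nx^2/(2\sigma^2)}$ for all $j$ and
$0\le x\le\sigma\sqrt{(2/n)\log(4p/\epsilon_0)}$. Then, for nonempty $J$ and
$\epsilon_0/2\le\delta<1$,
\[
{\rm P}\Big\{|\veps_J|_\infty\ge\sigma\sqrt{(2/n)\log(2|J|/\delta)}\Big\}\le\delta .
\]
For their Theorem 3, take $J=\{1,\ldots,p\}$ and $\delta=\epsilon_0$. For their Theorem 4, take
this $J$ and also $J=S_0$, each with $\delta=\epsilon_0/2$, and use
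$|\veps_{S_0}|_2\le|S_0|^{1/2}|\veps_{S_0}|_\infty$.
\end{remark}

\section{Discussion}

The proof in \cite{HZ} is not long, and we retain its cone and its use of the monotonicity of
$xe^{-x}$. What we remove is the analysis at the minimizer and the passage from there to the
local region and back. The KKT system, its subgradient vector, the scaling inequality and the
second use of the invertibility factor are replaced by one fact: a convex function of one
variable is nonincreasing to the left of a minimum. The three bounds are proved together at
one point, which then turns out to be the estimator.

Optimality is used only on the segment from $\beta^*$ to $\hbeta$. Theorem \ref{main} therefore
holds, with the same proof, when $L$ is minimized over any set that is star-shaped about
$\beta^*$, convex or not. The selection and dimension theorems of \cite{HZ} require further
arguments and are not treated here.

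The enlarged support and the induction in the proof of Theorem \ref{multi} come from Zhang
\cite{Zhang10} and \cite{HZ}. The smaller constant comes from the minus sign in $u_j$ for
$j\notin S_0$: on a wrongly selected coordinate the penalty offsets the noise, instead of being
added to it. The resulting condition $\kappa<e^{-\eta}F_*$ compares the concavity of the penalty
directly with the curvature of the loss, as in the analyses of concave penalties in
\cite{LW,FZ}.

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{lem}.}
The smooth part of $L$ contributes
$\langle b,\dpsi(\beta^*+b)-z\rangle=\Delta(b)-\langle b,\veps\rangle$ to $D(b)$.
The left derivative of $|\beta_j^*+sb_j|$ at $s=1$ is at least $-|b_j|$, and it equals $|b_j|$
when $\beta_j^*=0$. $\hfill\Box$

\medskip\noindent{\bf Proof of Theorem \ref{main}.}
We may assume $h\ne0$. Let $t$ be the largest number in $(0,1]$ with $\phi_0(th)\le\eta^*$, and
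put $b=th$. The convex function $s\mapsto L(\beta^*+sh)$ is minimal at $s=1$, so it is
nonincreasing on $[0,1]$. Since $u_j\le a$ on $S$ and $u_j\le-cw_j$ on $S^c$, Lemma \ref{lem}
gives
\begin{equation}\label{slope}
0\ge D(b)\ge\Delta(b)+c|W_{S^c}b_{S^c}|_1-a|b_S|_1 .
\end{equation}
As $\Delta(b)\ge0$ and $b\ne0$, this shows that $b\in\scrC(\xi,S)$. Hence, by (\ref{GIF}) and
(\ref{slope}), for every $\phi$,
\begin{equation}\label{key}
\phi(b)e^{-\phi_0(b)}\le\frac{\Delta(b)}{|b_S|_1F(\phi)}\le\frac{a}{F(\phi)} .
\end{equation}
For $\phi=\phi_0$ the right side is at most $\eta e^{-\eta}$, so $\phi_0(b)\le\eta$, because
$xe^{-x}$ is strictly increasing on $[0,1]$. Thus (\ref{key}) gives (\ref{est}) for $b$, and its
case $\phi=\phi_{1,S}$, inserted in (\ref{slope}), gives (\ref{pred}) for $b$. If $t=1$, then
$b=h$ and we are done.

If $t<1$, then $\phi_0(b)=\eta^*$ by continuity. So $\eta=\eta^*$, and for $\phi=\phi_0$ all
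three terms of (\ref{key}) equal $\eta e^{-\eta}>0$. This is the boundary case. Moreover
$\Delta(b)=a|b_S|_1$, so $D(b)=0$ by (\ref{slope}). By convexity $L(\beta^*+b)\le L(\hbeta)$.
Thus $\beta^*+b$ is a second minimizer, and it satisfies the bounds. $\hfill\Box$

\medskip\noindent{\bf Proof of Theorem \ref{multi}.}
(i) Take $w=\hw$ and $S=S_0\cup\{j:|\tbeta_j|>\gamma_0\lam\}$. Then
$|S\setminus S_0|\le\ell^*$ and $\hw_j\ge1-\kappa\gamma_0$ on $S^c$. It follows that
\[
a\le\lam+\lam_0\le(1+1/A)\lam,\qquad c\ge\lam-\lam_0/(1-\kappa\gamma_0)=(1-1/A)\lam .
\]
These bounds and the second term in (\ref{curv}) give (\ref{event}). We may assume $h\neq0$. By
Theorem \ref{main}, $\phi_0(h)\le\eta$, so that (\ref{slope}) holds with $b=h$ and
$h\in\scrC(\xi,S)$.

We have $u_j\le-cw_j\le0$ on $S^c$. Since $\drho_\lam$ is $\kappa$-Lipschitz and
$|\veps_j|\le\lam=\drho_\lam(0)$, we also have
\[
u_j\le\big\{\drho_\lam(|\beta^*_j|)+|\veps_j|\big\}I\{j\in S_0\}+\kappa|\tbeta_j-\beta_j^*|
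\qquad\hbox{for all } j.
\]
By (\ref{curv}), Lemma \ref{lem} with $D(h)\le0$, and the Cauchy-Schwarz inequality,
\[
e^{-\eta}F_*|h_S|_2|h|_2\le\Delta(h)\le\sum_{j\in S}u_j|h_j|
\le\big\{B+\kappa|\tbeta-\beta^*|_2\big\}|h_S|_2 .
\]
Dividing by $|h_S|_2>0$ proves (i).

(ii) The unweighted Lasso is the case $\tbeta=0$, $S=S_0$ of (i), for which (\ref{event}) has
just been checked. So (\ref{est}) with $\phi=|\cdot|_2$ gives the claim for $k=0$. If the claim
holds for $k$, then $|\hbeta^{(k)}_{S_0^c}|_2\le R_k\le\gamma_0\lam\sqrt{\ell^*}$, and (i) gives
$|\hbeta^{(k+1)}-\beta^*|_2\le(1-r)R_\infty+rR_k=R_{k+1}$. $\hfill\Box$

\end{document}
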